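# A volume threshold for the stochastic program lower bound in large assemble-to-order systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reiman and Wang used a multi-stage stochastic program to bound the average cost of an assemble-to-order system from below. We determine how much demand makes this bound accurate when the system itself may be large. Let $N$ be the mean demand of the slowest product over the shortest lead time, and let $d$ be the largest component usage rate divided by the demand rate of that product. For compound Poisson demand and $N\ge d$, the optimal cost exceeds the bound by a fraction $O((d/N)^{1/8})$. The constant depends on a single parameter, which limits cost ratios, parts per product and second moments of order sizes. It does not depend on the numbers of products, components or lead times, or on how far apart the lead times are. Conversely, for every fixed $N/d\ge1$ we give systems, with this parameter fixed and $N$ arbitrarily large, whose relative gap stays bounded away from zero. This happens even under symmetric costs.

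*Keywords:* Assemble-to-order (ATO); Inventory; Stochastic program; Lower bound; Component commonality; Relative entropy

## 1. Introduction

An assemble-to-order (ATO) system stocks components and builds products only after they are demanded. Its manager orders components, which arrive after deterministic lead times, and divides them among waiting demands, aiming to minimize long-run average holding and backlog costs. Optimal policies are known only for special structures, so policies are usually judged against a lower bound.

Doğru et al. [5] derived such a bound from a two-stage stochastic program (SP) when all lead times are equal. Reiman and Wang [10] extended it to $K$ distinct lead times, using $K+1$ stages. Their bound is attained in single-product systems, and in a generalized $W$ model with symmetric costs whose common part has the shorter lead time. They close by observing that their policy may miss the bound when the common part has the longer lead time. Lu et al. [7] give further optimality results for the $N$ and $W$ models.

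For general bills of materials, the strongest published results on the accuracy of the bound are asymptotic. Reiman and Wang [11] show that the relative gap vanishes as a common lead time grows. Reiman et al. [9] prove the same for non-identical lead times, when order sizes have six finite moments. Both papers hold the bill of materials fixed. They therefore do not say how much demand a large system needs, or whether the requirement grows with the number of stages. Large systems have been studied computationally by van Jaarsveld and Scheller-Wolf [12], and DeValve and Myles [4] obtain approximation guarantees for inventory networks from other stochastic programs.

In this paper we show that, for systems with bounded cost ratios, parts per product and order-size variability, the requirement is set by two numbers. The *volume* $N$ is the mean demand of the slowest product over the shortest lead time. The *commonality* $d$ is the largest component usage rate divided by the smallest product demand rate. With equal demand rates and a 0–1 bill of materials, $d$ is the largest number of products that share a component.

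We prove that the relative gap is $O((d/N)^{1/8})$ for $N\ge d$, uniformly over these systems. Thus no lower bound can improve appreciably on the SP when $N/d$ is large, whatever the size of the system. We also prove that if $d\to\infty$ while $N/d$ stays bounded, then the SP can be improved by a constant factor in the worst case, even if every product has very high volume. One of our examples has symmetric costs and a common part with the longer lead time, as in the closing observation of [10].

The rest of the paper has four sections. Section 2 gives the model. Section 3 recalls the SP and states the error bound, which is proved in Section 4. Section 5 contains the examples and the resulting threshold.

## 2. The assemble-to-order model

We use the continuous-review model of [10]. There are $m$ products and $n$ components. Product $i$ needs $a_{ij}$ units of component $j$. The non-negative integer matrix $A=(a_{ij})$ has columns $A_j$ and no zero row or column. A prime denotes transposition. Component $j$ has lead time $\ell_j$, and the distinct lead times are $0<L_1<\cdots<L_K$.

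Demand is compound Poisson: customer orders of size $\zeta\in\mathbb Z_+^m\setminus\{0\}$ arrive at rate $\nu(\zeta)$. Let $D(s,t]$ be the demand during $(s,t]$. Write $\lambda_i=\sum_\zeta\nu(\zeta)\zeta_i>0$ for the demand rate of product $i$, and $\Lambda_j=A_j'\lambda$ for the usage rate of component $j$. Define
$$N=\lambda_{\min}L_1,\qquad d=\Lambda_{\max}/\lambda_{\min}.$$
Note that $\Lambda_j\ge\lambda_{\min}$ for every $j$.

A feasible policy orders components and serves demands in integer amounts, without anticipating future demand. It keeps the backlogs $B(t)$ and on-hand inventories $I(t)$ non-negative. Let $\mathcal F_t$ be the history up to time $t$. The inventory position $IP_j(t)$ is the stock on hand and on order, less $A_j'B(t)$. It satisfies
$$I_j(t)-A_j'B(t)=IP_j(t-\ell_j)-A_j'D(t-\ell_j,t]. \tag{1}$$
Let $b$ and $h$ be the positive backlog and holding cost rates, and let $c=b+Ah$. The cost of a policy, from a given initial state, is
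$$\limsup_{H\to\infty}\frac1H\int_{L_K}^H \mathbf E[b'B(t)+h'I(t)]\,dt.$$
Its infimum over feasible policies is denoted by $C^*$.

Choose the monetary unit so that the smallest entry of $(b,h)$ is 1. We assume that order sizes have finite second moments, and set
$$\theta=\max_i\frac1{\lambda_i}\sum_\zeta\nu(\zeta)\,\zeta_i\,(c'\zeta).$$
If each order is for one unit of one product, then $\theta=\max_ic_i$. In general, since $\zeta$ is integral and $c'\zeta$ dominates both $\zeta_i$ and $\sum_jA_j'\zeta$,
$$c_i\le\theta,\qquad h_j\le\theta,\qquad \sum_ja_{ij}\le\theta,\qquad\sum_jh_j\le\theta m, \tag{2}$$
$$\sum_\zeta\nu(\zeta)\zeta_i^2\le\theta\lambda_i,\qquad \sum_\zeta\nu(\zeta)(A_j'\zeta)\sum_lA_l'\zeta\le\theta\Lambda_j. \tag{3}$$
A bound on $\theta$ limits the number of parts in a product. It does not limit $m$, $n$, $K$, $L_K/L_1$ or $d$.

## 3. Stochastic program and uniform error bound

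Fix a reference time, and call the time elapsed since an order arrived its *age*. Let $D^k$ be the demand with age in $[L_{k-1},L_k)$, where $L_0=0$, and let $\bar D=\sum_kD^k$. Written with decision rules, the bound of [10] is
$$\underline C=\inf\ \mathbf E\big[b'(\alpha+\bar D-z)+h'(y-A'z)\big], \tag{4}$$
subject to $\alpha\ge0$, $y\ge0$, $0\le z\le\alpha+\bar D$ and $A'z\le y$. Here $\alpha$ is constant, $z$ is a function of $D^1,\dots,D^K$, and $y_j$ is a function of $D^{k+1},\dots,D^K$ when $\ell_j=L_k$. Theorem 1 of [10] states that $\underline C\le C^*$.

For $T>0$, let
$$S(T)=\sum_{j=1}^n\sqrt{\Lambda_j(\ell_j\vee T)}.$$

**Theorem 1.** *There is an absolute constant $\kappa$ such that, for every system of Section 2 and every $T$ with $\lambda_{\min}T\ge d$,*
$$C^*-\underline C\le\kappa\,\theta^3\Big(\frac d{\lambda_{\min}T}\Big)^{1/8}S(T). \tag{5}$$
*In particular, if $N\ge d$, then*
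$$\underline C\le C^*\le\Big(1+4\kappa\,\theta^5(d/N)^{1/8}\Big)\underline C. \tag{6}$$

**Remark.** The SP may place any amount of backlog on any product. In the inventory system, a backlog can grow only as fast as demand for that product arrives. Over the shortest lead time, the usage of one component fluctuates by order at most $\sqrt{dN}$, while the slowest product brings in $N$ units. This suggests the condition $N\gg d$. The difficulty is that an SP solution may pass shortages through many components and stages and collect them on one product. Its fluctuations are then not controlled by those of any single component. Lemma 6 below removes such fluctuations at small cost.

We first restate (4). Take an interval of ages that starts at 0 and contains $[0,L_K)$. Divide it into finitely many half-open intervals, called *cells*, so that every $\ell_j$ is an endpoint. A *scenario* $\omega$ records the multiset of orders in each cell. The cells are independent, and $\omega$ takes countably many values. Let $X_j(\omega)$ be the usage of component $j$ by orders of age less than $\ell_j$. Let $\mathbf E_j$ denote conditional expectation given the cells of age at least $\ell_j$.

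A *plan* is a non-negative integrable function $V=(B,I)$ of $\omega$, with values in $\mathbb R^{m+n}$. Its cost is $\mathbf E[b'B+h'I]$. By analogy with (1), put
$$Y_j=X_j+I_j-A_j'B,\qquad \operatorname{def}(V)=\sum_j\mathbf E|Y_j-\mathbf E_jY_j|.$$
The *defect* $\operatorname{def}(V)$ measures how much the implied inventory positions anticipate demand. A plan with zero defect is *exact*.

The next lemma is essentially Theorem 2 of [9] (arXiv version). We include a proof because our moment assumption is weaker.

**Lemma 2.** *For any choice of cells, $\underline C$ is the infimum of the costs of exact plans.*

**Proof.** A solution of (4) with finite cost gives the exact plan $B=\alpha+\bar D-z$, $I=y-A'z$, which has the same cost.

Conversely, take an exact plan. Conditioning on $D^1,\dots,D^K$ preserves its cost and exactness, so assume that it depends only on these vectors. Let $\alpha=(a,\dots,a)'$ and $y_j=(Y_j+A_j'(\alpha+\bar D)-X_j)^+$. Let $z=\alpha+\bar D-B$ if $\max_iB_i\le a$, and $z=0$ otherwise. This is feasible in (4), and it reproduces the plan when $\max_iB_i\le a$. On the complementary event its cost is at most a multiple, independent of $a$, of $\|B\|_1+\|\bar D\|_1+\|Y\|_1$. Let $a\to\infty$ and apply dominated convergence. □

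**Lemma 3.** *We have*
$$\frac1{4\theta^2}\sum_{j:\,\Lambda_j\ell_j\ge1}\sqrt{\Lambda_j\ell_j}\ \le\ \underline C\ \le\ \theta^{3/2}\sum_j\sqrt{\Lambda_j\ell_j}.$$

**Proof.** For the upper bound, let $Q_j=X_j-\Lambda_j\ell_j$. For each $j$, add $Q_j^+$ to the backlog of one product that uses $j$, and set $I=A'B-Q\ge0$. This plan is exact and costs $c'\mathbf EB$. By (3), $\mathbf EQ_j^2\le\theta\Lambda_j\ell_j$, which gives the claim.

For the lower bound, (2) shows that every exact plan satisfies
$$b'B+h'I\ge\theta^{-1}\sum_j(A_j'B+I_j)\ge\theta^{-1}\sum_j|X_j-Y_j|.$$
Since $Y_j$ is independent of $X_j$, we have $\mathbf E|X_j-Y_j|\ge\frac12\mathbf E|X_j-\hat X_j|$ for an independent copy $\hat X_j$. The latter difference is a sum of a Poisson number $\Pi$ of positive integers with independent random signs. By (3) and Cauchy–Schwarz, $p=\mathbf E\Pi\ge2\Lambda_j\ell_j/\theta$. When $\Lambda_j\ell_j\ge1$, the Khintchine and Hölder inequalities give
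$$\mathbf E|X_j-\hat X_j|\ge\tfrac12\mathbf E\sqrt\Pi\ge\frac{p}{2\sqrt{p+1}}\ge\frac{\sqrt{\Lambda_j\ell_j}}{2\theta}.\qquad\square$$

## 4. Policy that comes close to the lower bound

We begin with an approximate counterpart of the verification lemma of [10]. It says that targets which move slowly can be followed. The ordering and allocation rules in its proof are adapted from [9,11].

**Lemma 4** (*Approximate Verification Lemma*). *Let $\bar B(t)\ge0$, $\bar I(t)\ge0$ and $\bar y(t)$, $t\ge t_0$, be bounded processes such that*

1. *$\bar B(t)$ is determined by demand up to time $t$, and $\bar y_j(t)$ by demand up to time $t-\ell_j$;*
2. *the paths of $\bar B_i$ and $\bar y_j$ are Lipschitz, with constants $\lambda_i/2$ and $\Lambda_j/2$ respectively.*

*Let $\rho_j(t)=A_j'D(t-\ell_j,t]+\bar I_j(t)-A_j'\bar B(t)-\bar y_j(t)$. Then*
$$C^*\le\sup_{t\ge t_0}\mathbf E\Big[b'\bar B(t)+h'\bar I(t)+2\theta\sum_j|\rho_j(t)|\Big]+5\theta^3m.$$

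**Proof.** Do nothing before $t_0$. From then on, order the least amounts that keep $IP_j(t)\ge\lfloor\bar y_j(t+\ell_j)\rfloor+1$. Serve one unit of product $i$ whenever $B_i(t)\ge\bar B_i(t)+1$ and its parts are on hand. Break ties by index, and repeat until no product qualifies. This policy is feasible.

Let $O_j(t)=IP_j(t-\ell_j)-\bar y_j(t)\ge0$ and $U(t)=B(t)-\bar B(t)$. Just after any service of product $i$ we have $U_i\ge0$. Hence, once such a service has occurred,
$$U_i^-(t)\le\sup_{u\ge0}\big(\lambda_iu/2-D_i(t-u,t]\big).$$
By (3) and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the process $\exp\{(\lambda_iu/2-D_i(t-u,t])/\theta\}$ is a supermartingale in $u$. The supremum therefore exceeds $x$ with probability at most $e^{-x/\theta}$, so its mean is at most $\theta$. Before the first service, $U_i^-(t)\le(\bar B_i(t)-D_i(t_0,t])^+$, and the mean of this bound tends to zero.

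The same argument applies to $O_j$, which is at most 1 just after an order. Thus
$$\limsup_{t\to\infty}\mathbf EU_i^-(t)\le\theta,\qquad\limsup_{t\to\infty}\mathbf EO_j(t)\le1+\theta. \tag{7}$$

By (1),
$$I_j-\bar I_j=A_j'U+O_j-\rho_j. \tag{8}$$
If $U_i\ge1$, then product $i$ uses a component $j$ with $I_j<a_{ij}$. For any such component, (8) gives
$$A_j'U^+\le A_j'U^-+\sum_la_{lj}+|\rho_j|.$$
Summing over these components and using (2),
$$\sum_iU_i^+\le m+\theta\sum_iU_i^-+\theta m+\sum_j|\rho_j|. \tag{9}$$
By (8) again, the cost rate exceeds $b'\bar B+h'\bar I$ by $c'U+h'O-h'\rho$. The result follows from (2), (7) and (9). □

To obtain slow targets we need a transport inequality. It combines the duality argument of Bobkov and Götze [3] with a standard concentration bound for compound Poisson vectors (see [6]). Write $\mathcal H(Q|P)$ for relative entropy.

**Lemma 5.** *Let $P$ be the law of the multiset of orders in a cell of length $s$. Let $\|\cdot\|$ be a seminorm and let $a>0$. For a multiset $x$, let $x^\circ$ be the sum of its orders with $a\|\zeta\|\le1$. If $\mathcal H(Q|P)<\infty$, there is a coupling of $x\sim P$ and $\tilde x\sim Q$ such that*
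$$\mathbf E\|x^\circ-\tilde x^\circ\|\le\frac{\mathcal H(Q|P)}a+as\sum_\zeta\nu(\zeta)\|\zeta\|^2.$$

**Proof.** Let $f$ be 1-Lipschitz for $\|\cdot\|$, and reveal the orders in time. The Doob martingale of $f(x^\circ)$ jumps by at most $\|\zeta\|$ at an order with $a\|\zeta\|\le1$, and has no other jumps. Since $e^u-1-u\le u^2$ for $|u|\le1$, its exponential supermartingale gives
$$\log\mathbf E_P\,e^{a(f-\mathbf E_Pf)}\le a^2s\sum_\zeta\nu(\zeta)\|\zeta\|^2.$$
By the variational formula for relative entropy, $a(\mathbf E_Qf-\mathbf E_Pf)$ is at most $\mathcal H(Q|P)$ plus the right-hand side. Kantorovich duality provides the required coupling of $x^\circ$ and $\tilde x^\circ$. Complete each multiset according to its conditional law. □

Now fix $T>0$ and let $T_r=2^rT$. Let $R\ge0$ be the least integer with $T_R\ge L_K$. *Band* 0 is the age interval $[0,T_0)$, and band $r$ is $[T_{r-1},T_r)$ for $1\le r\le R$. Use the points $T_r$ and $\ell_j$ as the endpoints of the cells. Let $J_r$ be the set of components $j$ for which $[0,\ell_j)$ meets band $r$. Then
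$$T_r\le2(\ell_j\vee T),\qquad j\in J_r. \tag{10}$$

The next lemma is the main step. We draw at random, before seeing the demand in a band, a range for every coordinate of the plan. We then simulate demand that is consistent with these ranges and close to the actual demand. This is possible because the ranges carry little information.

The cell-by-cell coupling goes back to Marton [8], and Backhoff Veraguas et al. [2] apply causal transport inequalities to the stability of stochastic programs. The use of one-sided noise is suggested by the exponential-noise channel of Anantharam and Verdú [1].

**Lemma 6** (*Flattening Lemma*). *Let $V$ be an exact plan with cost $\Gamma$. For each band $r$ and each coordinate $v$ of $V$, let $M_{rv}\ge\mu_r>0$. Then there is a plan*
$$\hat V=\mathbf EV+\sum_{r=0}^R\Delta_r$$
*with cost $\Gamma$, such that $\Delta_r$ depends only on bands $r,\dots,R$, $|\Delta_{rv}|\le3M_{rv}$ in every scenario, and*
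$$\operatorname{def}(\hat V)\le10\sum_{r=0}^R\Big(\frac{\theta\,\Gamma\,T_r\sum_{j\in J_r}\Lambda_j}{\mu_r}\Big)^{1/2}. \tag{11}$$

**Proof.** Let $\omega_r$ be the part of $\omega$ in band $r$. Put $V_r=\mathbf E[V\mid\omega_r,\dots,\omega_R]$ and $V_{R+1}=\mathbf EV$.

*Step 1: ranges.* Fix $r$ and a value $w$ of the older bands, so that $V_{r+1}$ is constant. Call coordinate $v$ *small* if $V_{r+1,v}\le M_{rv}$, and *large* otherwise. Let $k_v=\lfloor V_{rv}/M_{rv}\rfloor$. Take variables $G_v$, independent of each other and of $\omega$, with $\mathbf P(G_v=k)=2^{-k-1}$ for $k\ge0$. Set
$$\xi_v=\begin{cases}k_v+G_v,&v\text{ small},\\ k_v,&v\text{ large}.\end{cases}$$
Let $\pi_w$ be the joint law of $(\omega_r,\xi)$.

The vector $\xi$ determines a range containing $V_{rv}$. The range is $[0,M_{rv}(\xi_v+1)]$ if $v$ is small, and $[M_{rv}\xi_v,M_{rv}(\xi_v+1)]$ if $v$ is large. Since $\mathbf EG_v=1$, its expected length is at most $3M_{rv}$ in both cases.

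Let $\mathcal I_w$ be the mutual information of $\omega_r$ and $\xi$ under $\pi_w$. Replacing the marginal law of $\xi$ by any other law can only increase the expected log-likelihood ratio. Hence
$$\begin{aligned}\mathcal I_w&\le\mathbf E\log\frac{\pi_w(\xi\mid\omega_r)}{\prod_v2^{-\xi_v-1}}\\&=(\log2)\Big(\sum_{v\text{ small}}\mathbf Ek_v+\sum_{v\text{ large}}(\mathbf Ek_v+1)\Big)\le2\sum_v\frac{V_{r+1,v}}{M_{rv}}.\end{aligned}$$
All cost rates are at least 1, so $\sum_v\mathbf EV_v\le\Gamma$. Averaging over $w$ gives
$$\mathbf E\,\mathcal I_w\le2\Gamma/\mu_r. \tag{12}$$

*Step 2: a simulated scenario.* We construct $\tilde\omega$ from $\omega$ and independent auxiliary randomness, taking the bands in the order $r=R,\dots,0$. Let $w$ be the older bands already simulated. Draw $\xi$ from its marginal law under $\pi_w$, using fresh randomness.

Then visit the cells of band $r$ from oldest to youngest. For the current cell, let $x\sim P$ be its actual content. Let $Q$ be its conditional law under $\pi_w$, given $\xi$ and the cells of this band already simulated. Generate its simulated content $\tilde x$ from $x$ and fresh randomness by the coupling of Lemma 5. Use a constant $a_r>0$, chosen below, and the seminorm
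$$\|\zeta\|_r=\sum_{j\in J_r}|A_j'\zeta|.$$

Since $x$ is independent of everything generated earlier, $\tilde x$ has conditional law $Q$. Consequently $(\tilde\omega_r,\xi)$ has conditional law $\pi_w$, and $\tilde\omega$ has the same law as $\omega$. Each simulated cell depends only on auxiliary randomness and on actual cells that are at least as old.

By the chain rule, the expected relative entropies $\mathbf E\,\mathcal H(Q|P)$ of the cells of band $r$ add up to $\mathbf E\,\mathcal I_w$. By (3),
$$T_r\sum_\zeta\nu(\zeta)\|\zeta\|_r^2\le W_r:=\theta T_r\sum_{j\in J_r}\Lambda_j.$$
The orders of band $r$ with $a_r\|\zeta\|_r>1$ have expected total seminorm at most $a_rW_r$. This holds in both $\omega$ and $\tilde\omega$, because they have the same law.

Let $D_e$ and $\tilde D_e$ be the actual and simulated demand in cell $e$. By Lemma 5 and (12),
$$\sum_{e\text{ in band }r}\mathbf E\|D_e-\tilde D_e\|_r\le\frac{2\Gamma}{a_r\mu_r}+3a_rW_r\le5\sqrt{\Gamma W_r/\mu_r}, \tag{13}$$
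where we choose $a_r$ to minimize the middle expression.

*Step 3: the new plan.* Define
$$\hat V=\mathbf E[V(\tilde\omega)\mid\omega],\qquad\Delta_r=\mathbf E[V_r(\tilde\omega)-V_{r+1}(\tilde\omega)\mid\omega].$$
Then $\hat V\ge0$, $\mathbf E\hat V=\mathbf EV$ and $\hat V=\mathbf EV+\sum_r\Delta_r$. By construction, $\Delta_r$ depends only on $\omega_r,\dots,\omega_R$.

To bound $\Delta_r$, condition on all of $\omega$ and on the auxiliary randomness used for older bands. Then $w$ is fixed, and $\xi$ still has its marginal law under $\pi_w$. Since $V_{rv}(\tilde\omega)$ lies in the range determined by $\xi$, its conditional mean lies between the expected endpoints of that range. The same is true of $V_{r+1,v}(w)$, which is the mean of $V_{rv}$ under $\pi_w$. The two therefore differ by at most $3M_{rv}$, and so $|\Delta_{rv}|\le3M_{rv}$.

Finally, the inventory position implied by $\hat V$ is
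$$\hat Y_j=\mathbf E[Y_j(\tilde\omega)\mid\omega]+\mathbf E[X_j(\omega)-X_j(\tilde\omega)\mid\omega].$$
Because $V$ is exact, the first term depends only on cells of age at least $\ell_j$. Hence
$$\mathbf E|\hat Y_j-\mathbf E_j\hat Y_j|\le2\,\mathbf E|X_j(\omega)-X_j(\tilde\omega)|.$$
Summing over $j$ and applying (13) gives (11). □

We now average the flattened plan over time, more slowly for older bands.

**Proof of Theorem 1.** Write $S=S(T)$, and put
$$\varepsilon=\Big(\frac d{\lambda_{\min}T}\Big)^{1/2}=\frac{\sqrt{\Lambda_{\max}T}}{\lambda_{\min}T}\le1,\qquad\delta=\sqrt\varepsilon.$$
Since $\sum_j\Lambda_j\ge m\lambda_{\min}$,
$$S\ge\frac{\sum_j\Lambda_jT}{\sqrt{\Lambda_{\max}T}}\ge\frac m\varepsilon. \tag{14}$$
By Lemma 2 there is an exact plan with cost $\Gamma\le\underline C+m$. Lemma 3 and (14) give $\Gamma\le2\theta^{3/2}S$.

Let $\beta_r=2^{-r/4}/160$, so that $\sum_r\beta_r\le1/24$. Apply Lemma 6 with $M_{rv}=\lambda_i\delta T_r\beta_r$ for the coordinate $B_i$, with $M_{rv}=\Lambda_j\delta T_r\beta_r$ for the coordinate $I_j$, and with $\mu_r=\lambda_{\min}\delta T_r\beta_r$. By (10),
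$$T_r\sum_{j\in J_r}\Lambda_j\le\sqrt{\Lambda_{\max}T_r}\sum_{j\in J_r}\sqrt{\Lambda_jT_r}\le\sqrt{2\Lambda_{\max}T_r}\;S.$$
The right-hand side divided by $\mu_r$ equals $160\sqrt2\cdot2^{-r/4}\,S\varepsilon/\delta$. Thus (11) is bounded by a convergent geometric series. For an absolute constant $\kappa_1$,
$$\operatorname{def}(\hat V)\le\kappa_1\theta^{5/4}S\sqrt{\varepsilon/\delta}. \tag{15}$$

Let $s=(s_0,\dots,s_R)$ be uniform on $\prod_r[0,\delta T_r]$, and let $\operatorname{avg}_s$ denote integration over $s$. For $t\ge3T_R$, form a scenario $\omega(t,s)$ from the actual demand process. Its band $r$ records the orders whose age at time $t-s_0-\cdots-s_r$ lies in band $r$. Older bands are shifted further into the past, so different bands use disjoint time intervals. Hence $\omega(t,s)$ has the law of $\omega$ for every $t$ and $s$. Define
$$(\bar B(t),\bar I(t))=\operatorname{avg}_s\hat V(\omega(t,s)),\qquad\bar y_j(t)=\operatorname{avg}_s(\mathbf E_j\hat Y_j)(\omega(t,s)).$$
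These processes satisfy condition 1 of Lemma 4. Also $\bar B,\bar I\ge0$ and $\mathbf E[b'\bar B(t)+h'\bar I(t)]=\Gamma$.

To verify condition 2, let $f$ depend only on bands $r,\dots,R$, with $|f|\le F$. Then $f(\omega(t,s))$ depends on $t$ and $s_r$ only through $t-s_r$. Its average over $s_r$ is therefore Lipschitz in $t$, with constant $2F/(\delta T_r)$. Applying this to each $\Delta_r$ shows that $\bar B_i$ has Lipschitz constant at most $6\lambda_i\sum_r\beta_r\le\lambda_i/2$.

Next, write $\Delta_r=(\Delta_r^B,\Delta_r^I)$. Then $\mathbf E_j\hat Y_j$ is a constant plus
$$\sum_r\mathbf E_j\big[\Delta^I_{rj}-A_j'\Delta_r^B\big].$$
The $r$th term depends only on bands $r,\dots,R$ and is bounded by $6\Lambda_j\delta T_r\beta_r$. So $\bar y_j$ has Lipschitz constant at most $12\Lambda_j\sum_r\beta_r\le\Lambda_j/2$. These bounds also show that all three target processes are bounded.

It remains to estimate
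$$\rho_j(t)=\operatorname{avg}_s\Big[A_j'D(t-\ell_j,t]-X_j(\omega(t,s))\Big]+\operatorname{avg}_s(\hat Y_j-\mathbf E_j\hat Y_j)(\omega(t,s)).$$
For fixed $s$, the bracket compares usage over two sets of ages, each of measure $\ell_j$. The first set is $[0,\ell_j)$. By (10), the second lies within $[0,\ell_j+4\delta(\ell_j\vee T)]$. Their symmetric difference thus has measure at most $8\delta(\ell_j\vee T)$. By (3), the bracket has mean zero and variance at most $8\delta\theta\Lambda_j(\ell_j\vee T)$. Therefore
$$\sum_j\mathbf E|\rho_j(t)|\le\sqrt{8\delta\theta}\,S+\operatorname{def}(\hat V).$$

Lemma 4, (14) and (15) now yield
$$C^*-\underline C\le2\theta S\Big(\sqrt{8\delta\theta}+\kappa_1\theta^{5/4}\sqrt{\varepsilon/\delta}\Big)+6\theta^3\varepsilon S.$$
Since $\delta=\sqrt\varepsilon$, this proves (5).

For (6), take $T=L_1$. Then $\Lambda_j\ell_j\ge N\ge1$ for all $j$, so Lemma 3 gives $S(L_1)\le4\theta^2\underline C$. □

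Taking $T=L_K$ in (5) and using Lemma 3 also recovers the asymptotic exactness of the bound for a fixed system [9], however the shorter lead times behave.

## 5. Systems that stay away from the lower bound

We now show that high volume is not enough when $N/d$ is bounded. Fix $\varepsilon\in(0,1]$. In both examples there are $d\ge2$ products with independent unit Poisson demands, each of rate $\lambda=d/\varepsilon^2$. Every product uses one unit of a common part, indexed by 0. The costs are $h_0=1$, $b_1=1$, and $b_i=3$ for $i\ge2$.

**Example 1** (*Single Component*). Part 0 is the only component, and its lead time is 1.

**Example 2** (*Symmetric Cost with a Slow Common Part*). Part 0 has lead time 2. Product 1 also uses one unit of part 1, which has lead time 1 and holding cost $h_1=2$. Then $c_i=4$ for every $i$, which is the symmetric cost condition of [10].

In both examples $\theta=4$, the commonality is $d$, and the volume is $N=d/\varepsilon^2$.

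**Proposition 7.** *There is an absolute constant $\kappa_0>0$ such that, for every fixed $\varepsilon\in(0,1]$,*
$$\liminf_{d\to\infty}\frac{C^*}{\underline C}\ge\begin{cases}1+\kappa_0\varepsilon&\text{in Example 1},\\1+\kappa_0\varepsilon^2&\text{in Example 2}.\end{cases}$$

**Proof.** Let $\sigma=\sqrt{d\lambda}$, so that $\lambda/\sigma=1/\varepsilon$. Let $W(s,t]$ be the total demand in $(s,t]$, centered and divided by $\sigma$. Let $Z$ be standard normal. For a fixed interval length, $W(s,t]$ converges to $\sqrt{t-s}\,Z$ in Wasserstein distance as $d\to\infty$. All $o(1)$ terms refer to this limit and are uniform over times and policies.

Put $\psi(x)=|x|$ in Example 1 and $\psi(x)=\mathbf E|x+Z|$ in Example 2. Define
$$\phi(x)=\psi(x)-\psi(0),\qquad g(x)=x+2\psi(x^-),\qquad v=\min_y\mathbf Eg(y+Z).$$
The function $g$ is Lipschitz and $g(x)\ge|x|$. So the minimum is attained at some $y^*$, and $v>0$.

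*Step 1: the SP.* In Example 1, let $Q_0=\sigma(y^*+W(-1,0])$. The exact plan with $B_1=Q_0^+$, $I_0=Q_0^-$ and no other backlog costs $\sigma(v+o(1))$.

In Example 2, let $q=y^*+W(-2,-1]$, and set
$$Q_0=\sigma(q+W(-1,0]),\qquad Q_1=\sigma q^++D_1(-1,0]-\lambda.$$
Take $B_1=\max(Q_0,Q_1,0)$, no other backlog, and $I_j=B_1-Q_j$ for $j=0,1$. This plan is exact, and its cost is $\mathbf E[4B_1-Q_0-2Q_1]$. Since $\mathbf E|D_1(-1,0]-\lambda|\le\sqrt\lambda=o(\sigma)$, this cost equals $\sigma(\mathbf Eg(q)+o(1))$. By Lemma 2, in both examples
$$\underline C\le\sigma(v+o(1)). \tag{16}$$

*Step 2: the cost of a policy.* Consider any feasible policy. We define processes $q(t)$ and $u(t)\ge0$ such that
$$q(t)=y(t)+W(t-1,t],\quad\text{with }y(t)\text{ being }\mathcal F_{t-1}\text{-measurable}, \tag{17}$$
$$u(t+\tau)\le u(t)+D_1(t,t+\tau]/\sigma,\qquad\tau\ge0. \tag{18}$$

In Example 1, let $\sigma q(t)=\sum_iB_i(t)-I_0(t)$ and $\sigma u(t)=B_1(t)$. Then (17) follows from (1), and (18) is immediate. The cost rate at time $t$ is
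$$\sigma q+2\Big(I_0+\sum_{i\ge2}B_i\Big)\ge\sigma\big(q+2\psi(q-u)\big).$$

In Example 2, let $\sigma y(t)=2\sigma^2-IP_0(t-1)$ and define $q$ by (17). Let $\sigma u(t)=(\lambda-IP_1(t))^+$. Then (18) holds because only demand for product 1 can lower $IP_1$. At time $t+1$, put $Q_0=\sum_iB_i-I_0$ and $Q_1=B_1-I_1$. Since $\sum_iB_i\ge Q_0\vee Q_1^+$, the cost rate at that time is
$$4\sum_iB_i-Q_0-2Q_1\ge Q_0+2|Q_0-Q_1^+|.$$
By (1), $Q_0=\sigma(q(t)+W(t,t+1])$ and $|Q_1^+-\sigma u(t)|\le|D_1(t,t+1]-\lambda|$. Given $\mathcal F_t$, the mean cost rate at $t+1$ is therefore at least $\sigma(q(t)+2\psi(q(t)-u(t))-o(1))$.

In both examples, for $u\ge0$,
$$q+2\psi(q-u)\ge g(q)+2\phi(|u-q^+|). \tag{19}$$
For $q\ge0$ this is an equality. For $q<0$ it holds because the convex function $\phi$, with $\phi(0)=0$, is superadditive on $[0,\infty)$. Also, by (17),
$$\mathbf E[g(q(t))\mid\mathcal F_{t-1}]\ge\max(v,|y(t)|)-o(1). \tag{20}$$

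Write $\langle f\rangle_H=(H-2)^{-1}\int_2^H\mathbf Ef(t)\,dt$, and let $e=\limsup_H\langle|u-q^+|\rangle_H$. It suffices to consider policies with cost $C\le2\sigma v$. By (19), (20) and Jensen's inequality, for large $d$,
$$C/\sigma\ge v+2\phi(e)-o(1),\qquad\limsup_H\langle|y|\rangle_H\le3v. \tag{21}$$

*Step 3: $u$ cannot follow $q^+$.* Fix $\tau\in(0,1/2]$. By (18), the positive part of $u(t+\tau)-u(t)$ has mean at most $\tau/\varepsilon$. The function $\mathbf Eu(t)$ is non-negative, and it is locally integrable by (19) and the finiteness of $C$. So $\liminf_H\langle u(\cdot+\tau)-u\rangle_H\ge0$, and therefore
$$\limsup_H\big\langle|u(\cdot+\tau)-u|\big\rangle_H\le2\tau/\varepsilon. \tag{22}$$

On the other hand, $q(t+\tau)=p(t)+W(t,t+\tau]$, where
$$p(t)=y(t+\tau)+W(t+\tau-1,t]$$
is $\mathcal F_t$-measurable. The two terms of $p(t)$ are independent. By (21) and Markov's inequality, the lower long-run average of $\mathbf P(|y(t+\tau)|\le6v)$ is at least $1/2$. Since $6/\sqrt{1-\tau}\le9$, the lower long-run average of $\mathbf P(p(t)\ge0)$ is at least $\frac12\mathbf P(Z\ge9v)-o(1)$.

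For $p\ge0$ and any real $x$, comparing the events $Z\ge1$ and $Z\le0$ gives
$$\mathbf E\big|(p+\sqrt\tau Z)^+-x\big|\ge\sqrt\tau\,\mathbf P(Z\ge1).$$
Apply this conditionally on $\mathcal F_t$, with $x=q(t)^+$. With $\gamma=\frac12\mathbf P(Z\ge1)\mathbf P(Z\ge9v)$, we obtain
$$\liminf_H\big\langle|q(\cdot+\tau)^+-q^+|\big\rangle_H\ge\gamma\sqrt\tau-o(1). \tag{23}$$

The triangle inequality, (22) and (23) give $2e+2\tau/\varepsilon\ge\gamma\sqrt\tau-o(1)$. Choosing $\sqrt\tau=\gamma\varepsilon/4$ yields $e\ge\gamma^2\varepsilon/16-o(1)$. By (21),
$$C^*/\sigma\ge\min\{2v,\ v+2\phi(\gamma^2\varepsilon/16)\}-o(1).$$
In Example 1, $\phi(x)=x$ for $x\ge0$. In Example 2, $\phi''$ is twice the standard normal density, so $\phi(x)\ge x^2/5$ on $[0,1]$. Comparison with (16) completes the proof. □

**Corollary 8.** *Fix $\theta_0\ge4$. Let $G(d,N)$ be the supremum of $C^*/\underline C-1$ over all systems with $\theta\le\theta_0$, commonality at most $d$ and volume at least $N$. If $d_k\to\infty$, then*
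$$G(d_k,N_k)\to0\quad\text{if and only if}\quad N_k/d_k\to\infty.$$
*The same holds if the supremum is restricted to systems with $c_1=\cdots=c_m$.*

**Proof.** Sufficiency follows from (6). For necessity, suppose that $N_k\le Md_k$ along a subsequence, where $M\ge1$. Take Example 2 with $\lfloor d_k\rfloor$ products and $\varepsilon^2=1/(2M)$. Its volume is at least $N_k$, and Proposition 7 keeps its relative gap bounded away from zero. □

We conclude by comparing these results with the exact ones in [10]. There, symmetric costs make the bound attainable in the generalized $W$ model at every volume, provided the common part has the shorter lead time. Example 2 shows that when the common part has the longer lead time, symmetric costs and high volume together need not even make the bound asymptotically exact. Products $2,\dots,d$ can be merged without changing the proof, so this already occurs with two products whose demand rates are far apart.

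The threshold in Corollary 8 is exact, but the rate is not. For fixed $\theta_0$, a fixed ratio $d/N\le1$ and large $d$, the worst relative gap lies between constant multiples of $(d/N)^{1/2}$ and $(d/N)^{1/8}$, and we have not determined the exponent. The policy of Section 4 serves to prove the bound, and we make no claim that it can be computed efficiently.
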